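# Asynchronous Federated Learning: An Optimal Approach to Heterogeneous Client Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous federated learning (AFL) lets clients with different data and different delays train a common model without waiting for one another. We determine how many rounds this takes when each client objective is smooth and strongly convex, with condition number $\kappa$. The best previous guarantee multiplies $\sqrt\kappa$ by the largest delay. We give an accelerated method in which $\sqrt\kappa$ multiplies only the *root-mean-square* delay, which can be smaller by the square root of the number of clients. The method has the optimal noise term and no heterogeneity term.

We also prove a lower bound for all randomized algorithms, including those that take local steps. For every delay profile, the two bounds agree up to absolute constants.

**Index Terms.** Federated learning, asynchronous optimization, client drift, acceleration, lower bounds.

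## I. Introduction

Federated learning fits one model to data that stay with $C$ separate clients [1]. The clients may work in parallel or pass the model along in sequence. In both cases, differences between their data pull the local iterates apart, and this client drift leaves heterogeneity terms in the convergence bounds [2], [3]. Accelerated minibatch methods have no such terms [4], but each of their steps waits for the slowest client.

Asynchronous methods remove the wait. With identical data, their rates need not involve the largest delay [5], [6]. With heterogeneous data no client can be ignored, and the usual remedy is to store a recent gradient from every client [7]–[9]. These methods are not accelerated, although the bounds of [8] already involve averages of the delays.

Acceleration is understood when all gradients have the same delay $\tau$. Then $\tau\sqrt\kappa\log(1/\varepsilon)$ rounds are necessary for span methods [10]. This order is attained by waiting, or up to logarithms by the momentum method of [11]. When client $c$ needs time $\tau_c$ for $I$ stochastic gradients of variance $\delta^2$, the best guarantee we know is that of accelerated Malenia SGD [12], [13, Eq. (7)]:

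$$\widetilde O\Big(\tau_{\max}\sqrt\kappa+\frac{\tau_{\rm avg}\,\delta^2}{\mu CI\varepsilon}\Big).\tag{1}$$

This is optimal up to logarithms if only the *average* objective is assumed smooth [13].

### A. Motivation

Forootani and Iervolino [14] study AFL when *every* client objective is $L$-smooth and $\mu$-strongly convex. In each round, client $c$ contributes $I$ local steps taken from a stale model. Their main theorem states that, for an effective learning rate $\tilde\lambda\le1/(6L)$, the expected error after $R$ rounds is at most

$$\frac92\mu D^2e^{-\mu\tilde\lambda R/2}+\frac{12\tilde\lambda\delta^2}{CI}+\frac{18L\tilde\lambda^2\delta^2}{CI}+\frac{18L\tilde\lambda^2\nu_*^2}{C}.\tag{2}$$

Here $D$ is the initial distance to the minimizer and $\nu_*$ measures heterogeneity at the minimizer. The bound has the form proved for sequential training in [3]. It is not accelerated, it has an error floor even with exact gradients, and it does not show what the delays cost.

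Under these assumptions, neither (1) nor (2) is optimal. A slow client carries only a $1/C$ share of the admissible curvature, so its gradient can be refreshed less often than the others.

The closest work in technique is that of Zhang and Jaillet [15]. Their primal-dual method updates dual blocks at different periods. Its $O(1/k)$ and $O(1/k^2)$ bounds depend on weighted averages of the periods and of their squares, and they apply it to nonsmooth problems. We borrow their idea of mixing proximal terms on several time scales. Gradient sliding [16], [17] also queries smooth summands at different frequencies, with optimal guarantees for a bounded number of summands. To our knowledge, the optimal rate for a general delay profile has not been determined before.

### B. Contributions

Define the *effective delay* $\Lambda$ as the unique positive solution of

$$\frac{\kappa}{C}\sum_{c=1}^C\sinh^2\Big(\frac{\tau_c}{\Lambda}\Big)=1.\tag{3}$$

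It has order $\sqrt\kappa\,\tau_{\rm rms}$ whenever $\tau_{\max}\le\sqrt\kappa\,\tau_{\rm rms}$, and in particular whenever $\kappa\ge C$.

(i) We give a new AFL update rule whose guarantee removes the last two terms of (2), accelerates the first, and holds for the last iterate (Theorem 1).

(ii) We prove that the optimal number of rounds needed for expected error $\varepsilon$ is

$$R^*(\varepsilon)\asymp\tau_{\max}+\Lambda\log\frac{\mu D^2}{\varepsilon}+\frac{\delta^2}{\mu CI\varepsilon}\tag{4}$$

(Theorem 2). The optimal rate for convex objectives follows (Corollary 1).

(iii) In the model of (1), where a client handles one job at a time, we replace $\tau_{\max}\sqrt\kappa$ by $\tau_{\max}+\tau_{\rm rms}\sqrt\kappa$ (Theorem 3). Our bounds there match for exact gradients. With noise they match within a factor $O(\log 2C)$.

Sections II and III give the setting and the algorithm, and Section IV collects auxiliary lemmas. Sections V and VI prove the upper and lower bounds. Section VII gives examples, and Section VIII concludes.

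## II. Preliminaries and Main Assumptions

*Notation.* The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. Norms are Euclidean, $\kappa=L/\mu$, and

$$\tau_{\max}=\max_c\tau_c,\qquad\tau_{\rm avg}=\frac1C\sum_{c=1}^C\tau_c,\qquad\tau_{\rm rms}^2=\frac1C\sum_{c=1}^C\tau_c^2 .$$

*Basic inequalities.* If $h$ is convex and $L$-smooth, then for all $x,v,y$,

$$h(x)-h(v)\le\langle\nabla h(y),x-v\rangle+\tfrac L2\|x-y\|^2.\tag{5}$$

This is the smoothness bound for $h(x)$ minus the convexity bound for $h(v)$, both taken at $y$. For $s,s'\ge0$ and $0\le\gamma\le1$,

$$\sinh(\gamma s)\le\gamma\sinh s,\qquad\sinh s+\sinh s'\le\sinh(s+s').\tag{6}$$

### A. Assumptions

**Assumption 1 (Objectives).** Each $F_c:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2 (Stochastic gradients).** An oracle call by client $c$ at $x$ returns $\nabla f_c(x;\xi)$ for a fresh independent sample $\xi$. This vector has mean $\nabla F_c(x)$, and $\mathbb E\|\nabla f_c(x;\xi)-\nabla F_c(x)\|^2\le\delta^2$.

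**Assumption 3 (Delays).** Client $c$ has a known integer round-trip delay $\tau_c\ge1$.

We assume no similarity between the clients.

## III. Problem Formulation

We minimize $F=\frac1C\sum_cF_c$, with minimizer $x^*$ and minimum $F^*$. The starting point satisfies $\|x_0-x^*\|\le D$.

In round $j=0,1,\dots$, the server reads the replies that arrive, computes, and may send one request to each client. A client treats its requests in order and makes at most $I$ oracle calls for each. It may choose the query points adaptively, using its requests and oracle answers so far. The reply to a request of round $j$ arrives in round $j+\tau_c$. Messages, memory and shared randomness are unrestricted.

This *pipelined* model contains the scheme of [14], with $\tau_c$ equal to the staleness plus one. The *single-job* model of [12], [13] allows only one unanswered request per client. We work in the pipelined model unless stated otherwise.

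Let $R^*(\varepsilon)$ be the first round in which some algorithm can output $\hat x$ with $\mathbb E[F(\hat x)-F^*]\le\varepsilon$ on all instances, in all dimensions.

Our method builds on Nesterov's acceleration in its stochastic form [18]. As in momentum compensation [19], gradients are requested at predicted future iterates. The method has three ingredients.

*Weights.* Fix a number of steps $T$ and learning rates $0<\lambda_t\le\lambda\le1/(9\Lambda)$. Put

$$\phi_t=\sum_{s=1}^t\lambda_s,\qquad A_t=\sinh^2\phi_t,\qquad\Gamma_t=1+A_t,\qquad a_t=A_t-A_{t-1}.$$

*Masses.* Give the server the index $0$, with $\tau_0=1$ and $p_0=0$. For $c\ge1$ let $p_c=\frac\kappa C\sinh^2(\tau_c/\Lambda)$. Fix a probability vector $(\pi_0,\dots,\pi_C)$ and put $m_c=(p_c+\pi_c)/2$. By (3), $\sum_{c=0}^Cm_c=1$. Outside the Appendix we take $\pi_0=1$.

*Blocks.* For $0\le c\le C$ and $k\ge0$, let $t_{c,k}=\min\{k\tau_c,T\}$, and let $t_{c,-1}=0$. The blocks

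$$B_{c,k}=\{t_{c,k-1}+1,\dots,t_{c,k}\},\qquad1\le k\le\lceil T/\tau_c\rceil,$$

partition the steps. Their weights are $\alpha_{c,k}=A_{t_{c,k}}-A_{t_{c,k-1}}$.

The server generates points $z_t$, starting from $z_0=x_0$. The global model $x_t$ and the *anchors* $u_{c,k}$ are averages of these points:

$$x_t=\frac1{A_t}\sum_{s=1}^ta_sz_s,\qquad u_{c,k}=\frac1{\alpha_{c,k}}\sum_{t\in B_{c,k}}a_tz_t,\qquad u_{c,-1}=u_{c,0}=x_0.\tag{7}$$

For block $k$, client $c$ works at a prediction of $x_{t_{c,k}}$ made two blocks earlier:

$$y_{c,k}=\frac{A_{t_{c,k-2}}\,x_{t_{c,k-2}}+(A_{t_{c,k}}-A_{t_{c,k-2}})\,u_{c,k-2}}{A_{t_{c,k}}}.\tag{8}$$

> **Algorithm 1: Accelerated AFL with client anchors**
>
> Step $t=1,\dots,T$ is executed in round $\tau_{\max}+t$. Let $k_c$ be the index with $t\in B_{c,k_c}$.
>
> 1. Each client $c$ delivers $q_{c,t}$, the mean of $I$ stochastic gradients at $y_{c,k_c}$, requested $\tau_c$ rounds earlier.
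> 2. The server sets $g_t=\frac1C\sum_{c=1}^C(q_{c,t}-\mu y_{c,k_c})$ and $\beta_{c,t}=m_c\Gamma_{t_{c,k_c-1}}/\alpha_{c,k_c}$.
> 3. It computes
> $$z_t=\frac{\sum_{c=0}^C\beta_{c,t}\,u_{c,k_c-1}-g_t/\mu}{1+\sum_{c=0}^C\beta_{c,t}}\tag{9}$$
> and updates (7) and (8).
>
> The output is $x_T$, in round $\tau_{\max}+T$.

Every request can be sent on time. Indeed, $y_{c,1}=y_{c,2}=x_0$. For $k\ge3$, the point $y_{c,k}$ is known after step $(k-2)\tau_c$, which precedes step $t-\tau_c$ for every $t\in B_{c,k}$.

Early replies can be stored. Our upper bounds therefore also hold for time-varying delays that never exceed $\tau_c$.

## IV. Theoretical Prerequisites for the Analysis

We first compare the effective delay with simpler quantities.

**Lemma 1.** We have

$$\sqrt\kappa\,\tau_{\rm rms}\le\Lambda\le\max\{\tau_{\max},\,1.2\sqrt\kappa\,\tau_{\rm rms}\},\qquad\tau_{\max}\le\Lambda\operatorname{arsinh}\sqrt{C/\kappa}.$$

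*Proof.* The left side of (3) decreases in $\Lambda$. The first inequality follows from $\sinh s\ge s$, and the second from $\sinh s\le1.2s$ on $[0,1]$. For the third, keep only the largest term of (3). ∎

In particular $\Lambda\ge1$, so $\lambda\le1/9$. The next lemma explains the choice of hyperbolic weights.

**Lemma 2.** For $0\le s\le t\le T$,

$$A_t-A_s\le2\sinh(\phi_t-\phi_s)\sqrt{A_t\Gamma_s},\qquad A_s\le e^{-2(\phi_t-\phi_s)}A_t.$$

*Proof.* We have $A_t-A_s=\sinh(\phi_t-\phi_s)\sinh(\phi_t+\phi_s)$. Since $\tanh\phi_s\le\tanh\phi_t$, the last factor is at most $2\sinh\phi_t\cosh\phi_s=2\sqrt{A_t\Gamma_s}$. The second claim holds because $e^{-\phi}\sinh\phi$ is increasing. ∎

Noise will enter through the sum

$$S=\sum_{t=1}^T\lambda_t^2e^{-2(\phi_T-\phi_t)}.$$

We bound it for a constant rate and for a two-phase schedule in the style of [20].

**Lemma 3.** If $\lambda_t=\lambda$ for all $t$, then $S\le\lambda$. If

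$$\lambda_t=\frac{1}{1/\lambda+(t-\lceil T/2\rceil)_+},\tag{10}$$

then $\phi_T\ge\lambda T/2$ and $S\le3/T$.

*Proof.* For a constant rate, $S\le\lambda^2/(1-e^{-2\lambda})\le\lambda$.

For (10), the first $\lceil T/2\rceil$ steps give the bound on $\phi_T$. Put $n=1/\lambda\ge9$, $H=\lfloor T/2\rfloor$ and $N=n+H+1$. For $t=\lceil T/2\rceil+s$ with $0\le s\le H$,

$$\phi_T-\phi_t=\sum_{i=s+1}^H\frac1{n+i}\ge\log\frac{N}{n+s+1}.$$

Hence each of the last $H$ terms of $S$ is at most $(10/9)^2/N^2$. By the constant-rate bound, the earlier terms sum to at most $\lambda(n+1)^2/N^2\le(10/9)^2n/N^2$. Thus $S\le(10/9)^2/N\le3/T$. ∎

## V. Convergence Analysis of Accelerated AFL

Define the gradient noise, the *anchor movement* and the *client drift* by

$$\zeta_t=\frac1C\sum_{c=1}^C\big(q_{c,t}-\nabla F_c(y_{c,k_c})\big),$$

$$\mathcal E_c=\sum_k\Gamma_{t_{c,k-1}}\|u_{c,k}-u_{c,k-1}\|^2,\qquad\mathcal D_c=\sum_kA_{t_{c,k}}\|x_{t_{c,k}}-y_{c,k}\|^2.$$

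When $c$ is fixed, we drop it from the subscripts.

### A. Deriving the recursion

Each client's objective is telescoped along that client's own blocks.

**Lemma 4.** For every realization of the samples,

$$A_T(F(x_T)-F^*)\le\frac\mu2D^2-\sum_ta_t\langle\zeta_t,z_t-x^*\rangle-\frac\mu2\sum_{c=0}^Cm_c\mathcal E_c+\frac L{2C}\sum_{c=1}^C\mathcal D_c.$$

*Proof.* Fix $c\ge1$. The function $h_c=F_c-\frac\mu2\|\cdot\|^2$ is convex and $L$-smooth. Apply (5) twice with $x=x_{t_k}$ and $y=y_k$. First take $v=x_{t_{k-1}}$ with weight $A_{t_{k-1}}$, and then take $v=x^*$ with weight $\alpha_k$. Adding and using (7) gives

$$\begin{aligned}&A_{t_k}\big(h_c(x_{t_k})-h_c(x^*)\big)-A_{t_{k-1}}\big(h_c(x_{t_{k-1}})-h_c(x^*)\big)\\&\qquad\le\sum_{t\in B_k}a_t\langle\nabla h_c(y_k),z_t-x^*\rangle+\frac L2A_{t_k}\|x_{t_k}-y_k\|^2.\end{aligned}$$

Sum over $k$, using $A_0=0$, and average over $c$. At step $t$, the gradients $\nabla h_c(y_{c,k_c})$ average to $g_t-\zeta_t$.

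For the remaining quadratic part of $F$, Jensen's inequality gives

$$\frac{\mu A_T}2\big(\|x_T\|^2-\|x^*\|^2\big)\le\sum_ta_t\Big(\mu\langle z_t,z_t-x^*\rangle-\frac\mu2\|z_t-x^*\|^2\Big).$$

Therefore

$$A_T(F(x_T)-F^*)\le\sum_ta_tQ_t-\sum_ta_t\langle\zeta_t,z_t-x^*\rangle+\frac L{2C}\sum_{c=1}^C\mathcal D_c,\tag{11}$$

where $Q_t=\langle g_t+\mu z_t,z_t-x^*\rangle-\frac\mu2\|z_t-x^*\|^2$.

By (9), $g_t+\mu z_t=\mu\sum_{c=0}^C\beta_{c,t}(u_{c,k_c-1}-z_t)$. Use $\sum_cm_c=1$ and the identity

$$2\langle u-z,z-x^*\rangle=\|u-x^*\|^2-\|z-x^*\|^2-\|z-u\|^2.$$

This gives $\sum_ta_tQ_t=\frac\mu2\sum_{c=0}^Cm_c\sum_kP_{c,k}$, where, since $\Gamma_{t_{k-1}}+\alpha_k=\Gamma_{t_k}$,

$$P_{c,k}=\Gamma_{t_{k-1}}\|u_{k-1}-x^*\|^2-\sum_{t\in B_k}\frac{a_t}{\alpha_k}\Big(\Gamma_{t_k}\|z_t-x^*\|^2+\Gamma_{t_{k-1}}\|z_t-u_{k-1}\|^2\Big).$$

By Jensen's inequality and (7),

$$P_{c,k}\le\Gamma_{t_{k-1}}\|u_{k-1}-x^*\|^2-\Gamma_{t_k}\|u_k-x^*\|^2-\Gamma_{t_{k-1}}\|u_k-u_{k-1}\|^2.$$

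As $\Gamma_0=1$, we get $\sum_kP_{c,k}\le D^2-\mathcal E_c$. Substituting in (11) proves the lemma. ∎

### B. Bounding the client drift

The drift of a client is controlled by the movement of its own anchor.

**Lemma 5.** For $c\ge1$, we have $\mathcal D_c\le4\sinh^2(3\lambda\tau_c)\,\mathcal E_c$.

*Proof.* Let $\Delta_k=u_k-u_{k-1}$, so that $\Delta_0=0$. By (7) and (8),

$$\begin{aligned}A_{t_k}(x_{t_k}-y_k)&=\alpha_{k-1}(u_{k-1}-u_{k-2})+\alpha_k(u_k-u_{k-2})\\&=(A_{t_k}-A_{t_{k-2}})\Delta_{k-1}+(A_{t_k}-A_{t_{k-1}})\Delta_k.\end{aligned}$$

Over one block, $\phi$ grows by at most $\lambda\tau_c$. Lemma 2 then gives

$$\sqrt{A_{t_k}}\|x_{t_k}-y_k\|\le2\sinh(2\lambda\tau_c)\sqrt{\Gamma_{t_{k-2}}}\|\Delta_{k-1}\|+2\sinh(\lambda\tau_c)\sqrt{\Gamma_{t_{k-1}}}\|\Delta_k\|.$$

Take $\ell_2$ norms over $k$, and apply the triangle inequality and (6). ∎

Since $3\lambda\le1/(3\Lambda)$, inequality (6) gives $\sinh^2(3\lambda\tau_c)\le\frac19\sinh^2(\tau_c/\Lambda)$. Hence

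$$\frac L{2C}\mathcal D_c\le\frac{2\mu}9p_c\mathcal E_c\le\frac\mu4p_c\mathcal E_c.$$

With $m_c=(p_c+\pi_c)/2$, Lemma 4 becomes

$$A_T(F(x_T)-F^*)\le\frac\mu2D^2-\sum_ta_t\langle\zeta_t,z_t-x^*\rangle-\frac\mu4\sum_{c=0}^C\pi_c\mathcal E_c.\tag{12}$$

### C. The convergence theorem

**Theorem 1.** Let Assumptions 1–3 hold, and run Algorithm 1 with $\pi_0=1$.

(a) With a constant rate $\lambda\le1/(9\Lambda)$,

$$\mathbb E[F(x_T)-F^*]\le\frac{\mu D^2}{2\sinh^2(\lambda T)}+\frac{5\lambda\delta^2}{\mu CI}.$$

(b) With the schedule (10) and $\lambda=1/(9\Lambda)$,

$$\mathbb E[F(x_T)-F^*]\le\frac{\mu D^2}{2\sinh^2\big(T/(18\Lambda)\big)}+\frac{15\delta^2}{\mu CIT}.$$

*Proof.* The samples used in steps $1,\dots,t-1$ determine $z_{t-1}$ and the query points of step $t$. They are independent of the samples used in step $t$. Thus

$$\mathbb E\langle\zeta_t,z_{t-1}-x^*\rangle=0,\qquad\mathbb E\|\zeta_t\|^2\le\frac{\delta^2}{CI}.$$

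Since $\tau_0=1$, we have $\mathcal E_0=\sum_t\Gamma_{t-1}\|z_t-z_{t-1}\|^2$. Young's inequality and Lemma 2 give

$$-a_t\langle\zeta_t,z_t-z_{t-1}\rangle-\frac\mu4\Gamma_{t-1}\|z_t-z_{t-1}\|^2\le\frac{a_t^2\|\zeta_t\|^2}{\mu\Gamma_{t-1}}\le\frac{4\sinh^2(\lambda_t)A_t}{\mu}\|\zeta_t\|^2.$$

Also $4\sinh^2\lambda_t\le5\lambda_t^2$, because $\lambda_t\le1/9$. Take expectations in (12), divide by $A_T$, and use the second part of Lemma 2:

$$\mathbb E[F(x_T)-F^*]\le\frac{\mu D^2}{2\sinh^2\phi_T}+\frac{5\delta^2}{\mu CI}S.$$

Both claims now follow from Lemma 3. ∎

**Remark 1.** To compare with (2), write $\lambda=\mu\tilde\lambda$. Once $\mu\tilde\lambda T\ge1$, part (a) bounds the error in round $\tau_{\max}+T$ by

$$3\mu D^2e^{-2\mu\tilde\lambda T}+\frac{5\tilde\lambda\delta^2}{CI}.$$

Both drift terms of (2) are gone. When all $\tau_c=1$, any $\tilde\lambda\le1/(11\sqrt{L\mu})$ is allowed, whereas (2) requires $\tilde\lambda\le1/(6L)$.

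## VI. Optimality of the Convergence Rate

By translation, we may take $x_0=0$. The first lemma is a standard two-point argument. Its single-job form is known [12], [13], and we include the proof for completeness.

**Lemma 6.** Let $\varepsilon\le\mu D^2/8$, and suppose an algorithm guarantees expected error $\varepsilon$ in round $R$. Then $R\ge\tau_{\max}$ and $R\ge\delta^2/(32\mu CI\varepsilon)$. In the single-job model, $R\ge\tau_{\rm avg}\delta^2/(32\mu CI\varepsilon)$.

*Proof.* Let $b=\sqrt{8\varepsilon/\mu}\le D$, and let $b_1,\dots,b_C$ have mean $b$. Consider the two scalar instances

$$f_c(x;\xi)=\tfrac\mu2x^2-\xi x,\qquad\xi\sim\mathcal N(\pm\mu b_c,\delta^2).$$

Their errors at $\hat x$ are $\frac\mu2(\hat x\mp b)^2$, which sum to at least $\mu b^2$. If the two laws of $\hat x$ were within total variation $1/2$, one instance would have expected error at least $\mu b^2/4=2\varepsilon$. So their distance exceeds $1/2$.

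If $R<\tau_{\max}$, put $b_c=Cb$ for one slowest client and $b_c=0$ for the others. The two laws then coincide, a contradiction.

Now let $\delta>0$. The output is a function of the random seed and the first $n_c$ samples of each client. Here $n_c\le IR$, and $n_c\le IR/\tau_c$ in the single-job model. The Kullback–Leibler divergence between the sample laws is $2\mu^2\sum_cn_cb_c^2/\delta^2$. By Pinsker's inequality it must exceed $1/2$. Taking $b_c=b$, or $b_c=b\tau_c/\tau_{\rm avg}$ in the single-job model, gives the claims. ∎

The next lemma produces $\Lambda$. Following [21], we split a chain-like quadratic into matchings. Following [22], we use a random rotation and flat regions to handle randomized algorithms. The new ingredient is a graph whose edge lengths equal the delays, so that all time scales contribute to one instance.

**Lemma 7.** Let $C\ge2$ and $\kappa\ge3$. For every algorithm and every $R$, there is an instance with exact gradients on which the output $\hat x$ of round $R$ satisfies

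$$\mathbb E[F(\hat x)-F^*]\ge\frac{\mu D^2}{32}\exp\Big(-\frac{64(R+\tau_{\max})}{\Lambda}\Big).$$

*Proof.* **Step 1: the instance.** Let $M=\lfloor C/2\rfloor$. Call $M$ clients with the largest delays *slow*, and $M$ other clients *fast*. For a large integer $N$, take nodes $(k,0)$ and $(k,1)$ with $0\le k\le N$. Each client $c$ owns a matching $E_c$:

- a fast client owns the edges $\{(k,0),(k,1)\}$ for $0\le k\le N$;
- a slow client owns the edges $\{(k,1),(k+\tau_c,0)\}$ for $0\le k\le N-\tau_c$;
- the remaining client, if there is one, owns no edges.

Assign orthonormal vectors $v_p\in\mathbb R^d$ to the nodes. For an edge $\mathsf e=\{p,p'\}$, let $w_{\mathsf e}=(v_p-v_{p'})/\sqrt2$. With $0<\eta<1$ and a vector $r$ chosen below, define

$$F_c(x)=\mu\|x\|^2-\langle r,x\rangle+\frac L4\sum_{\mathsf e\in E_c}\psi_{\mathsf e}(x),\qquad\psi_{\mathsf e}(x)=\frac12\big(|\langle w_{\mathsf e},x\rangle|-\eta\|x\|\big)_+^2.$$

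The gradient of $\psi_{\mathsf e}$ is continuous and vanishes when $|\langle w_{\mathsf e},x\rangle|\le\eta\|x\|$. Elsewhere it equals

$$\big(|\langle w_{\mathsf e},x\rangle|-\eta\|x\|\big)\Big(\operatorname{sign}\langle w_{\mathsf e},x\rangle\,w_{\mathsf e}-\eta\frac{x}{\|x\|}\Big),$$

and there the Hessian is within $4\eta$ of $w_{\mathsf e}w_{\mathsf e}^\top$. Thus $\nabla\psi_{\mathsf e}$ is Lipschitz, and for all $x$,

$$\|\nabla\psi_{\mathsf e}(x)-\langle w_{\mathsf e},x\rangle w_{\mathsf e}\|\le2\eta\|x\|.\tag{13}$$

The vectors $w_{\mathsf e}$ of a matching are orthonormal. So, almost everywhere, $\nabla^2F_c$ is within $L(N+1)\eta$ of a matrix with spectrum in $[2\mu,2\mu+L/4]\subset(\mu,L)$. Assumption 1 therefore holds for small $\eta$.

**Step 2: the decay rate.** Put $K=\kappa M/(16C)$, so that $K\ge\kappa/48\ge1/16$. Let

$$G_\pm(\theta)=\frac1M\sum_{c\text{ slow}}e^{\pm\theta\tau_c}.$$

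The product $(1+G_+)(1+G_-)$ equals $4$ at $\theta=0$ and tends to infinity. Choose $\theta>0$ with

$$(1+G_+)(1+G_-)=(2+1/K)^2.\tag{14}$$

By Cauchy–Schwarz, $G_+G_-\ge1$. The left side of (14) is thus at least $4+\frac4M\sum_{c\text{ slow}}\sinh^2(\theta\tau_c/2)$. The slow clients have the largest delays, so

$$\frac1C\sum_{c=1}^C\sinh^2\frac{\theta\tau_c}2\le\frac1K+\frac1{4K^2}\le\frac5K\le\frac{240}{\kappa}.$$

By (6), $\frac\kappa C\sum_c\sinh^2(\theta\tau_c/32)\le240/256<1$. Comparing with (3) gives $\theta\le32/\Lambda$.

**Step 3: the minimizer.** Let $\rho=(2+1/K)/(1+G_+)$, and define

$$\tilde x=\sigma\sum_{k=0}^Ne^{-\theta k}\big(v_{k,0}+\rho\,v_{k,1}\big),$$

where $\sigma>0$ makes $\|\tilde x\|=D/2$. Let $\bar F$ be the quadratic obtained from $F$ by setting $\eta=0$. The coordinates of $\nabla\bar F(\tilde x)+r$ are

$$\begin{aligned}&2\mu\sigma e^{-\theta k}\big[1+K(1-\rho)+K(1-\rho G_+)\big]&&\text{at }(k,0),\ k\ge\tau_{\max},\\&2\mu\sigma e^{-\theta k}\big[\rho+K(\rho-1)+K(\rho-G_-)\big]&&\text{at }(k,1),\ k\le N-\tau_{\max}.\end{aligned}$$

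Both brackets vanish, by the choice of $\rho$ and by (14). Choose $r$ in the span of $\{v_{k,0}:k<\tau_{\max}\}$ so that $\nabla\bar F(\tilde x)$ also vanishes at those nodes. The coefficients of $r$ do not depend on the choice of the vectors $v_p$.

Only the $\tau_{\max}$ coordinates at $(k,1)$ with $k>N-\tau_{\max}$ remain, and they tend to zero as $N\to\infty$.

Let $\tilde x'$ be the part of $\tilde x$ with $k\ge R+\tau_{\max}$. As $N\to\infty$, its norm tends to

$$\ell=\tfrac D2e^{-\theta(R+\tau_{\max})}.$$

Strong convexity gives $\|x^*-\tilde x\|\le\|\nabla F(\tilde x)\|/\mu$. Using (13), fix $N$ large and then $\eta$ small, so that Assumption 1 holds and

$$\|x^*-\tilde x\|\le0.1\,\ell,\qquad\frac{\|\tilde x'\|-\eta D/2}{1+\eta}\ge0.9\,\ell.\tag{15}$$

In particular $\|x^*\|\le D$. Neither $N$ nor $\eta$ depends on $d$ or on the vectors $v_p$.

**Step 4: the flow of information.** Draw the orthonormal frame $(v_p)$ uniformly at random. Let $V_j$ be the set of nodes with $k<\tau_{\max}+j$. Let $U_{c,j}$ consist of $V_j$ and its neighbors in $E_c$. These sets increase with $j$, and

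$$V_j\subseteq U_{c,j}\subseteq V_{j+\tau_c}.$$

Since $E_c$ is a matching, each of its edges is either contained in $U_{c,j}$ or disjoint from it.

Consider a *censored* run of the algorithm. While client $c$ treats the request of round $j$, its oracle omits the terms $\psi_{\mathsf e}$ whose edge is disjoint from $U_{c,j}$. By induction on rounds and oracle calls, this run has two properties:

- everything the server has seen by round $j$ is a function of the random seed and $(v_p)_{p\in V_j}$;
- everything client $c$ has seen through the request of round $j$ is a function of the seed and $(v_p)_{p\in U_{c,j}}$.

Indeed, $r$ depends only on the vectors indexed by $V_0$. A censored answer uses only the query and the vectors indexed by $U_{c,j}$. The reply arrives in round $j+\tau_c$, and $U_{c,j}\subseteq V_{j+\tau_c}$.

Condition on the seed and on $(v_p)_{p\in U}$ for a fixed set $U$. Any fixed unit-norm combination $w$ of the other frame vectors is then uniform on the unit sphere of a subspace of dimension at least $d-2N-2$. For $y$ determined by the conditioning, Markov's inequality gives

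$$\Pr\big(|\langle w,y\rangle|>\eta\|y\|\big)\le\frac1{\eta^2(d-2N-2)}.$$

Apply this to each query made for a request of a round $j<R$, paired with each omitted $w_{\mathsf e}$. Apply it also to the censored output, paired with $w'=\tilde x'/\|\tilde x'\|$. There are at most $CIR(N+1)+1$ pairs. For large $d$, with probability at least $1/2$, none of these events occurs.

In that case every omitted term has zero gradient at its query. By induction, the true and censored runs then coincide. Moreover,

$$\|\tilde x'\|=\langle w',\tilde x\rangle\le\|\hat x-\tilde x\|+\eta\|\hat x\|\le(1+\eta)\|\hat x-\tilde x\|+\eta D/2.$$

By (15), $\|\hat x-x^*\|\ge0.8\,\ell$, so $F(\hat x)-F^*\ge\mu\ell^2/4$.

The error averaged over the seed and the frame is therefore at least $\mu\ell^2/8$. Some fixed frame gives at least this expected error. Since $\theta\le32/\Lambda$, the lemma follows. ∎

**Theorem 2.** Let $C\ge2$, $\kappa\ge3$ and $0<\varepsilon\le\mu D^2/64$. For all delays $\tau_1,\dots,\tau_C$, all $I\ge1$ and all $\delta\ge0$,

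$$R^*(\varepsilon)\asymp\tau_{\max}+\Lambda\log\frac{\mu D^2}{\varepsilon}+\frac{\delta^2}{\mu CI\varepsilon}.$$

*Proof.* By Theorem 1(b), round $\tau_{\max}+T$ suffices once

$$T\ge18\Lambda\operatorname{arsinh}\sqrt{\mu D^2/\varepsilon}\qquad\text{and}\qquad T\ge\frac{30\delta^2}{\mu CI\varepsilon}.$$

Conversely, Lemma 7 gives

$$R^*+\tau_{\max}\ge\frac\Lambda{64}\log\frac{\mu D^2}{32\varepsilon}\ge\frac{\Lambda}{384}\log\frac{\mu D^2}{\varepsilon}.$$

Lemma 6 gives $R^*\ge\tau_{\max}$ and the noise term. Together these prove the lower bound. ∎

**Remark 2.** Algorithm 1 uses only minibatches, so adaptive local steps cannot improve the worst-case order. The delays also cannot be left out of the bound. On the instance of Lemma 6, expression (2) can be made arbitrarily small independently of the delays, yet the error stays bounded away from zero while $R<\tau_{\max}$. Thus (2) cannot hold in this model for all $\tilde\lambda\le1/(6L)$ and all delays.

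**Corollary 1.** Suppose the $F_c$ are only convex and $L$-smooth, and $F$ has a minimizer within distance $D$ of $x_0$. For $C\ge2$ and $\varepsilon\le LD^2/192$,

$$R^*(\varepsilon)\asymp\tau_{\max}+\tau_{\rm rms}\sqrt{\frac{LD^2}{\varepsilon}}+\frac{\delta^2D^2}{CI\varepsilon^2}.$$

*Proof.* By Lemma 1, $\tau_{\max}+\Lambda\asymp\tau_{\max}+\sqrt\kappa\,\tau_{\rm rms}$. The lower bound is Theorem 2 with $\mu=64\varepsilon/D^2$.

For the upper bound, add $\frac\mu2\|x-x_0\|^2$ to each $F_c$, with $\mu=\varepsilon/D^2$. The new minimizer is still within $D$ of $x_0$. Solve the new problem to accuracy $\varepsilon/64$ by Theorem 2. The error for $F$ is then at most $\varepsilon/64+\varepsilon/2$. ∎

We finally turn to the model of (1). Let $\chi$ be the smaller of $1+\log(\tau_{\rm rms}/\tau_{\rm avg})$ and the number of distinct values of $\lceil\log_2\tau_c\rceil$.

**Theorem 3.** Consider the single-job model under the hypotheses of Theorem 2. If $\delta=0$, then (4) holds unchanged. For every $\delta\ge0$,

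$$R^*(\varepsilon)\lesssim\big(\tau_{\max}+\sqrt\kappa\,\tau_{\rm rms}\big)\log\frac{\mu D^2}\varepsilon+\chi\,\frac{\tau_{\rm avg}\delta^2}{\mu CI\varepsilon},$$

$$R^*(\varepsilon)\gtrsim\tau_{\max}+\Lambda\log\frac{\mu D^2}\varepsilon+\frac{\tau_{\rm avg}\delta^2}{\mu CI\varepsilon}.$$

The proof is in the Appendix. By Lemma 1 and $\tau_{\rm rms}\le\sqrt C\,\tau_{\rm avg}$, the two bounds differ by a factor $O(\log2C)$. They match when $\kappa\ge C$ and $\chi$ is bounded.

## VII. Case Studies

We illustrate the rates with analytical examples. Take exact gradients and $\kappa\ge C$. Then $\tau_{\max}\le\sqrt C\,\tau_{\rm rms}\le\sqrt\kappa\,\tau_{\rm rms}$, so in both models

$$R^*(\varepsilon)\asymp\sqrt\kappa\,\tau_{\rm rms}\log\frac{\mu D^2}{\varepsilon}.$$

The table gives the order of the factor in front of the logarithm.

| Delay profile | Previous guarantee (1) | Optimal order |
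|---|---|---|
| All delays equal $\tau$ | $\tau\sqrt\kappa$ | $\tau\sqrt\kappa$ |
| A fraction $p>0$ has delay $\tau$, the rest $1$ | $\tau\sqrt\kappa$ | $(1+\tau\sqrt p)\sqrt\kappa$ |
| One delay $\lceil\sqrt C\rceil$, the rest $1$ | $\sqrt{C\kappa}$ | $\sqrt\kappa$ |
| $\tau_c=\lceil\sqrt{C/c}\,\rceil$ | $\sqrt{C\kappa}$ | $\sqrt{\kappa\log C}$ |

In the third row, a client that is $\sqrt C$ times slower than the others costs only a constant factor, however different its data are. In the fourth row, all dyadic ranges of delays contribute comparably.

These gains are consistent with the lower bounds of [12], [13]. Those bounds constrain only the smoothness of $F$, which allows the slowest client to hold all the curvature.

## VIII. Conclusion

For smooth and strongly convex clients, the optimal round complexity of AFL is given by (4). The rate of linear convergence depends on the delays only through the root of (3). One anchor per client attains this rate without any bound on data heterogeneity.

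The method needs $L$, $\mu$ and an upper bound on each client's delay, and the lower bound uses high dimension. We leave two questions open: the optimal rate when the slow clients change unpredictably, and whether the logarithmic gap in the noisy single-job model can be closed.

## Appendix: Proof of Theorem 3

Single-job algorithms are a special case of pipelined ones, so the lower bounds follow from Lemmas 6 and 7 as before.

For the upper bounds, request one minibatch per block and reuse it throughout that block. The request for block $k$ is sent in round $\tau_{\max}+(k-2)\tau_c$, when $y_{c,k}$ is known. The reply arrives in round $\tau_{\max}+(k-1)\tau_c$, before the block starts and in time for the next request. Inequality (12) holds for every realization, so it remains valid. This settles the case $\delta=0$.

For $\delta>0$, round each delay up to a power of two, and run the algorithm with the rounded delays $\tau_c'<2\tau_c$. Their effective delay satisfies $\Lambda'\le2\Lambda$. Use the schedule (10) with

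$$\lambda=\frac1{9\max\{\Lambda',\tau'_{\max}\}}.$$

Let tier $i$ consist of the clients with $\tau_c'=2^i$, and let $n_i$ be their fraction of all clients. We ignore empty tiers. Clients in one tier have the same blocks, anchors and anchor movement, which we now index by $i$. Put

$$\omega_i=\sqrt{2^in_i},\qquad W=\sum_i\omega_i.$$

Choose $\pi_0=0$, and give tier $i$ the total $\pi$-weight $\omega_i/W$.

Let $\zeta_{i,k}$ be the contribution of tier $i$ to $\zeta_t$ during its block $k$. By (7),

$$\sum_ta_t\langle\zeta_t,z_t-x^*\rangle=\sum_{i,k}\alpha_{i,k}\langle\zeta_{i,k},u_{i,k}-x^*\rangle.$$

The minibatches first used before this block determine $u_{i,k-1}$ and $y_{i,k}$. Therefore

$$\mathbb E\langle\zeta_{i,k},u_{i,k-1}-x^*\rangle=0,\qquad\mathbb E\|\zeta_{i,k}\|^2\le\frac{n_i\delta^2}{CI}.$$

Applying Young's inequality in (12), as in Theorem 1, gives

$$A_T\,\mathbb E[F(x_T)-F^*]\le\frac\mu2D^2+\frac{\delta^2}{\mu CI}\sum_i\frac{Wn_i}{\omega_i}\sum_k\frac{\alpha_{i,k}^2}{\Gamma_{t_{i,k-1}}}.$$

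Over any block, $\phi$ grows by at most $1/9$. Lemma 2 and Cauchy–Schwarz yield

$$\frac{\alpha_{i,k}^2}{\Gamma_{t_{i,k-1}}A_T}\le4\sinh^2\Big(\sum_{t\in B_{i,k}}\lambda_t\Big)e^{-2(\phi_T-\phi_{t_{i,k}})}\le6\cdot2^i\sum_{t\in B_{i,k}}\lambda_t^2e^{-2(\phi_T-\phi_t)}.$$

Summing and using Lemma 3,

$$\mathbb E[F(x_T)-F^*]\le\frac{\mu D^2}{2\sinh^2(\lambda T/2)}+\frac{18W^2\delta^2}{\mu CIT}.$$

By Lemma 1, $1/\lambda\lesssim\tau_{\max}+\sqrt\kappa\,\tau_{\rm rms}$. It remains to show that $W^2\lesssim\chi\,\tau_{\rm avg}$.

Since $\sum_i\omega_i^2\le2\tau_{\rm avg}$, Cauchy–Schwarz bounds $W^2$ by $2\tau_{\rm avg}$ times the number of tiers.

For the other bound, $n_i\le1$ and $4^in_i\le4\tau_{\rm rms}^2$ give

$$\omega_i\le\min\{2^{i/2},\,2\tau_{\rm rms}2^{-i/2}\}.$$

By geometric summation, the tiers with $2^i\le\tau_{\rm avg}$ or $2^i\ge\tau_{\rm rms}^2/\tau_{\rm avg}$ contribute $O(\sqrt{\tau_{\rm avg}})$ to $W$. At most $1+2\log_2(\tau_{\rm rms}/\tau_{\rm avg})$ tiers remain. Applying Cauchy–Schwarz to them gives $W^2\lesssim\tau_{\rm avg}\big(1+\log(\tau_{\rm rms}/\tau_{\rm avg})\big)$. ∎

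## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[3] Y. Li and X. Lyu, "Convergence analysis of sequential federated learning on heterogeneous data," NeurIPS, 2023.

[4] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," NeurIPS, 2020.

[5] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," NeurIPS, 2022.

[6] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," NeurIPS, 2022.

[7] M. Gürbüzbalaban, A. Ozdaglar, and P. A. Parrilo, "On the convergence rate of incremental aggregated gradient algorithms," SIAM J. Optim., 2017.

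[8] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," NeurIPS, 2021.

[9] A. Maranjyan and P. Richtárik, "Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity," arXiv:2509.22860.

[10] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," ALT, 2020.

[11] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444.

[12] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," NeurIPS, 2023.

[13] A. Tyurin, "Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult," arXiv:2609.17483.

[14] A. Forootani and R. Iervolino, "Asynchronous federated learning: A scalable approach for decentralized machine learning," arXiv:2412.17723.

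[15] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387.

[16] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," Comput. Optim. Appl., 2022.

[17] D. Kovalev and E. Borodich, "On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms," arXiv:2411.14601.

[18] S. Ghadimi and G. Lan, "Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I: A generic algorithmic framework," SIAM J. Optim., 2012.

[19] C. Fang, Y. Huang, and Z. Lin, "Accelerating asynchronous algorithms for convex optimization by momentum compensation," arXiv preprint, 2018.

[20] S. U. Stich, "Unified optimal analysis of the (stochastic) gradient method," arXiv preprint, 2019.

[21] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

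[22] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.
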